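# Hidden in the Batch: A Sharp Threshold for Reconstruction from DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

How much leakage does an informed adversary need before it can reconstruct anything from DP-SGD? Bourne and Allison (2026) bound reconstruction error through a leakage budget $\gamma$ and the entropy of the source. We determine, to first order, how far such a bound can be improved in their threat model. The answer turns on a quantity absent from their bound, the expected batch size $b$. Fix the noise multiplier. If $\gamma\le(1-\eta)\ln b$, no loss and no attack improves appreciably on the prior-only guess, for any source and any bounded representation, even a single bit. If $\gamma\ge(1+\eta)\ln b$ and records are rarely duplicated, a linear loss matches an optimal codebook of rate $(1-o(1))\gamma$, and no loss does better to first order. At fixed leakage, the largest fraction of variance an attack can explain is $b^{-1+o(1)}$. The protection comes from the Poisson sampling of the *other* records, which the adversary knows but does not see being sampled.

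## 1 Introduction

Reconstruction guarantees for differentially private stochastic gradient descent (DP-SGD; Abadi et al., 2016) usually combine a bound on what training reveals with a measure of prior uncertainty. Bourne and Allison (2026) give a version that holds for every architecture. Their adversary knows the source and all records but one, and watches the whole trajectory. A schedule-level accountant bounds the leakage by $\gamma$, and rate–distortion theory turns this into a lower bound on squared error. They report a large gap to their attacks, and suggest that a bit leaked by DP-SGD is worth less than a bit released by a codebook.

We ask: *how much is such a bit worth when the loss is chosen to help the adversary?* Below $\ln b$ nats it is worth almost nothing. Above $\ln b$ nats it is worth as much as a codebook bit.

The reason is a tension in the design of the loss. If many records have gradients like the target's, their random entry into each batch masks it. The loss can avoid this by spreading the records over $b$ or more directions. The adversary must then find the target's direction, which costs $\ln b$ nats. The main work is to show that no loss escapes this tension, whatever its dimension and however it adapts to the trajectory.

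**Our contributions are:**

**A sharp threshold.** We identify the best loss-independent error bound on both sides of $\gamma=\ln b$ (Theorem 3.4). For a balanced binary attribute, rate–distortion guarantees nothing beyond $\gamma=\ln2$, yet the attribute stays hidden until $\gamma\approx\ln b$.

**The optimal rate at fixed leakage.** The explained fraction of variance is at most $b^{-1+o(1)}$, uniformly over sources and representations, and the exponent is attained (Theorem 4.1). No entropy estimate is needed.

**A finite-batch bound.** An explicit inequality (Proposition 5.1) exceeds, for a binary attribute, everything obtainable from $\gamma$ alone at a schedule used by Bourne and Allison.

## 2 Related Work

**Reconstruction bounds.** Balle et al. (2022), Hayes et al. (2023) and Kulynych et al. (2025) bound an informed adversary's success probability. Guo et al. (2022) and Bourne and Allison (2026) bound expected error. Cairney-Leeming et al. (2026) show that, for general concentrated-DP mechanisms, accurate reconstruction becomes possible when the budget reaches the order of the effective data dimension. When made independent of the model, these bounds see DP-SGD only through its privacy parameters, which do not change with the number of records at a fixed schedule. They therefore cannot give our results (Remark 4.2).

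**Privacy from other records.** Sampling combined with blending into a crowd is known to give privacy (Gehrke et al., 2012; Li et al., 2012). There, blending is a requirement on the mechanism. Hyland and Tople (2019) study the intrinsic randomness of SGD empirically, and Thudi et al. (2024) prove per-instance bounds that depend on the dataset and model. For shuffled local randomisers, per-user mutual information decays with the number of users (Su et al., 2025). We assume nothing about the gradients beyond clipping, and our mutual information need not decay (Remark 3.5).

**Information-theoretic antecedents.** Lemma 3.3 adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Our attack is orthogonal signalling (Verdú, 1990), scored by likelihood as in Hayes et al. (2023). The converse above the threshold is a random-codebook argument of the kind used in channel simulation (Harsha et al., 2010).

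## 3 Method

We first fix the model. We then prove an inequality that limits how visible the records can be along any one direction, and use it to locate the threshold. Logarithms are natural.

### 3.1 Setting and threat model

**Assumption 3.1 (I.I.D. source).** The records $X=(x_1,\dots,x_n)$ are i.i.d. from a law $P$ on a finite set $\mathcal X$.

**Assumption 3.2 (Poisson-subsampled training).** For $t=1,\dots,T$, training releases
$$Y_t=\sum_{j=1}^nB_{tj}\,g_t(x_j)+\sigma\xi_t,$$
where the $B_{tj}\sim\mathrm{Bernoulli}(q)$ and $\xi_t\sim\mathcal N(0,I_p)$ are independent of each other and of $X$, and $0<q\le1/2$. The map $g_t:\mathcal X\to\mathbb R^p$ satisfies $\|g_t\|\le1$. It is determined from $Y_1,\dots,Y_{t-1}$ by a measurable *gradient rule* fixed independently of $X$.

This covers DP-SGD with any loss, clipping norm, optimiser and data-independent initialisation.

**Threat model.** As in Section 3.1 of Bourne and Allison, the adversary knows $P$ and the algorithm. It outputs a possibly randomised function $\hat z$ of $(Y_{1:T},X^{-i})$, where $X^{-i}$ omits the target $x_i$. For a fixed representation $\Psi:\mathcal X\to\mathbb R^m$ with covariance $\Sigma_\Psi\ne0$, define
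$$\mathcal E^\star:=\inf_{p,\ \text{rule},\ \hat z}\mathbb E\|\Psi(x_i)-\hat z\|^2,\qquad \rho_{\rm opt}^2:=\frac{\mathcal E^\star}{\operatorname{tr}\Sigma_\Psi}.$$
By symmetry these do not depend on $i$. Thus $\rho_{\rm opt}$ is the largest reconstruction ratio that can be guaranteed without restricting the model. Our examples use linear losses, so all results also hold with the infimum restricted to losses.

**Schedule quantities.** Let $b=qn$. We write $\gamma$ for the accountant's charge (their Theorem 4.1), in nats:
$$\gamma:=TK,\qquad K:=D_{\rm KL}\big((1-q)\mathcal N(0,\sigma^2)+q\mathcal N(1,\sigma^2)\,\big\|\,\mathcal N(0,\sigma^2)\big).$$
Also put
$$\kappa:=e^{1/\sigma^2}-1,\qquad \chi:=q^2\kappa,\qquad \beta:=\frac{q+\chi}{1-q},\qquad b_{\rm eff}:=\frac{n\chi}{\beta}=\frac{(1-q)\kappa}{1+q\kappa}\,b .$$
Throughout, $\sigma$ is fixed. Pinsker's inequality and $K\le\chi$ give $K\asymp\chi\asymp q^2$. Moreover $\beta\asymp q$ and $b_{\rm eff}\asymp b$. Constants $c,C>0$ depend only on $\sigma$ and on parameters declared fixed. They never depend on $n,q,T,p,m,P$ or $\Psi$.

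### 3.2 From sampling noise to concealment

We strengthen the adversary by an amount that varies with the target. *Adversary $i$* attacks $x_i$ and is also told $B_{tj}$ for every $t$ and every $j>i$.

For a set $H$ of indices, let
$$S_{t,H}:=\sigma\xi_t+\sum_{j\in H}B_{tj}g_t(x_j),$$
and let $\nu_{t,H}$ be its density given the records and earlier steps. Write $[i]=\{1,\dots,i\}$. After subtracting the revealed terms, adversary $i$ observes $S_{t,[i]}$. If $x_i=z$, this has density $\nu_{t,[i-1]}\,\ell_{t,i}(z;\cdot)$, where
$$\ell_{t,i}(z;y):=1-q+q\,\frac{\nu_{t,[i-1]}(y-g_t(z))}{\nu_{t,[i-1]}(y)} .$$
The overlap between the evidence for two candidates is
$$k_{t,i}(z,z'):=\int\nu_{t,[i-1]}(y)\,\big(\ell_{t,i}(z;y)-1\big)\big(\ell_{t,i}(z';y)-1\big)\,dy .$$

**Lemma 3.3 (Crowd inequality).** For every dataset, every past and every $z\in\mathcal X$, we have $|k_{t,i}|\le\chi$ and
$$\frac1n\sum_{i=1}^nk_{t,i}(x_i,z)^2\le\frac{\chi^2}{b_{\rm eff}} .$$

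*Proof sketch.* Hide the sampling indicators one at a time. The likelihood ratio of $z$ then forms a reverse martingale of variance at most $\chi$. Hiding the $i$-th indicator removes at least $k_{t,i}(x_i,z)^2/\beta$ of that variance. Full proof in Appendix A. ∎

The inequality is deterministic, so it remains valid when the gradients have been adapted to the dataset.

### 3.3 The reconstruction threshold

Write $D_{\rm cb}(N):=\min_{|\mathcal C|\le N}\mathbb E\min_{y\in\mathcal C}\|\Psi(x_i)-y\|^2$ for the error of the best codebook with at most $N$ words.

**Theorem 3.4 (Sharp threshold).** Let Assumptions 3.1–3.2 hold, let $\|\Psi\|\le1$, and fix $\eta,\alpha\in(0,1)$.

(i) If $\gamma\le(1-\eta)\ln b$, then for every source
$$\mathcal E^\star\ge\operatorname{tr}\Sigma_\Psi-Cb^{-c}.$$

(ii) Along any sequence of problems with $b\to\infty$, $\ b\max_zP(z)\to0$ and $\gamma\ge(1+\eta)\ln b$,
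$$D_{\rm cb}\big(e^{(1+\alpha)\gamma}\big)-o(1)\le\mathcal E^\star\le D_{\rm cb}\big(e^{(1-\alpha)\gamma}\big)+o(1).$$
A linear loss achieves the upper bound.

The condition on $P$ makes an exact copy of the target unlikely in a given batch. It concerns whole records, and $\Psi$ may be as coarse as we like. If $\Psi$ is a balanced $\pm1$ attribute, $\rho_{\rm opt}$ tends to $1$ below the threshold and to $0$ above it.

*Proof sketch.* Each step moves the posterior mean by an amount controlled by $k_{t,i}(x_i,z)$, with $z$ drawn from the posterior. Lemma 3.3 controls this overlap when $z$ is drawn from the prior. Passing from prior to posterior costs about $e^\gamma$, against a gain of $1/b$. For (ii), split the cells of an optimal codebook until each has mass $o(1/b)$, and give each piece its own parameter. Full proof in Appendix B. ∎

**Remark 3.5 (The accountant is tight).** For every $n$ and schedule, some source and loss bring $I(x_i;Y_{1:T}\mid X^{-i})$ arbitrarily close to $\gamma$ (Appendix D). Part (i) therefore cannot be obtained from a better a priori leakage bound.

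**Remark 3.6 (Auxiliary information).** Suppose the adversary also knows a fixed function $\phi(x_i)$ taking $A$ values, such as a class label. Then (i) holds with $b$ replaced by $b/A$ and $\operatorname{tr}\Sigma_\Psi$ by $\mathbb E\|\Psi-\mathbb E[\Psi\mid\phi]\|^2$ (Appendix D).

## 4 The optimal bound at fixed leakage

When the leakage is bounded, we can drop the boundedness of $\Psi$ and find the exact exponent.

**Theorem 4.1 (Source-free reconstruction bound).** Let Assumptions 3.1–3.2 hold, and fix $\Gamma>0$ and $\eta\in(0,1)$. If $\gamma\le\Gamma$, then for every source and representation
$$1-\rho_{\rm opt}^2\le Cb^{-1+\eta}.\tag{1}$$
Conversely, for every schedule and every $u:\mathcal X\to[-1,1]$ with mean zero,
$$1-\rho_{\rm opt}^2\ge\frac{Tq^2}{Tq^2+\sigma^2+b}\cdot\frac{\|\mathbb E[u\Psi]\|^2}{\operatorname{tr}\Sigma_\Psi}.\tag{2}$$

For a balanced $\pm1$ attribute, $u=\Psi$ makes the last factor one. Since $Tq^2\asymp\gamma$, the worst case at fixed $\gamma>0$ is $1-\rho_{\rm opt}^2=b^{-1+o(1)}$.

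*Proof sketch.* We compare two candidate targets by inserting both into one training run. Their interaction is the posterior covariance of their sampling indicators. Positive semidefiniteness bounds the first-order contribution by $O(1/b)$, and pinning bounds the remainder by $b^{-1+o(1)}$. Full proof in Appendix C. ∎

**Remark 4.2 (What the protection depends on).** At $n=1$, (2) gives a constant advantage. Hence no bound based only on $(q,\sigma,T)$ and the source can imply (1). The advantage is also constant, for every $n$, if the other records' indicators are revealed, or if batches come from reshuffling over whole epochs (Appendix C.2). Chua et al. (2024) give a related separation between the two samplers for differential privacy.

Bourne and Allison reveal those indicators in their accountant's proof (Lemma D.2) and to their subsampled attack (Appendix G.5), although their threat model does not. That step is valid, but by (1) it accounts for asymptotically all of the advantage when $b$ is large.

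## 5 A finite-batch bound

The next bound has a weaker exponent but no unspecified constants.

**Proposition 5.1 (Explicit bound).** Let Assumptions 3.1–3.2 hold. Put $\chi_3:=3\chi+q^3\kappa^2(\kappa+3)$ and $r_\Psi:=\max_z\|\Psi(z)-\mathbb E\Psi\|/\sqrt{\operatorname{tr}\Sigma_\Psi}$. Then
$$\rho_{\rm opt}^2\ge1-(1+r_\Psi)\,\zeta,\qquad \zeta:=\frac{\chi}{\sqrt{b_{\rm eff}}}\sum_{t=0}^{T-1}(1+\chi_3)^{t/2}.$$

*Proof sketch.* Combine Lemma 3.3 with the third moment of the likelihood ratio; see Appendix D. ∎

**A published schedule.** The CelebA run of Bourne and Allison at $\varepsilon=4$ has $q=0.0227$, $T=4400$, $\sigma=1.815$ and $b=1024$. It is charged $0.577$ bits. Here $T\chi\approx0.804$, $b_{\rm eff}\approx352$ and $\zeta<0.085$, so every balanced binary attribute has $\rho_{\rm opt}>0.91$.

No bound that sees the mechanism only through $\gamma$ can exceed $0.57$ for such an attribute. Indeed, a binary symmetric channel with crossover probability $0.087$ leaks less than $0.577$ bits and has ratio $2\sqrt{0.087\cdot0.913}<0.57$.

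## 6 Conclusion

Against an informed adversary who does not see the batches, Poisson-subsampled DP-SGD hides every fixed bounded representation until the leakage reaches $\ln b$. Beyond that point, for rarely duplicated records, the codebook error is the correct loss-independent bound to first order.

**Limitations.** The asymptotic results fix $\sigma$, and (1) leaves a factor $b^{o(1)}$ undetermined. Proposition 5.1 is vacuous for the $\varepsilon=8$ schedule at $b=1024$, so it does not replace the image bounds of Bourne and Allison at that batch size. Like theirs, our guarantee is an average over an i.i.d. source. It does not cover membership inference, an adversary holding a near-unique identifier of the target, or a loss chosen with knowledge of $X^{-i}$.

**Future work.** The natural next steps are to find the width of the transition and a version of (1) with small explicit constants.

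## Appendix A. Likelihood ratios and the crowd inequality

### A.1 Notation and standard bounds

Fix a gradient rule and put $f:=\Psi-\mathbb E\Psi$. For adversary $i$, let $\mathcal F_t$ be its view after $t$ steps, including $X^{-i}$. Let $\mathbb E_0$ denote expectation in the run where record $i$ is never sampled. Suppressing $i$, define
$$L_t(z):=\prod_{s\le t}\ell_{s,i}(z;S_{s,[i]}),\qquad \bar L_t:=\sum_zP(z)L_t(z).$$
Relative to that run, the view has density $L_t(z)$ given $x_i=z$, and density $\bar L_t$ unconditionally. The posterior is therefore $\pi_t(z)=P(z)L_t(z)/\bar L_t$.

Let $m_t:=\sum_z\pi_t(z)f(z)$ and $V_i:=\mathbb E\|m_T\|^2$. The least error of adversary $i$ is $\operatorname{tr}\Sigma_\Psi-V_i$. Write the least error in the original threat model as $\operatorname{tr}\Sigma_\Psi-V$. Then $V\le V_i$ for every $i$, so **it suffices to bound an average of the $V_i$**.

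The following is a form of the one-dimensional reduction of Mironov et al. (2019).

**Lemma A.1.** Given the records, and for all $t\le T$:

(a) $k_{t,i}(z,z)\le\chi$, and hence $|k_{t,i}|\le\chi$.

(b) $\mathbb E_0L_t(z)^3\le(1+\chi_3)^t$, and $\mathbb E_0L_t(z)^r\le e^{C\gamma}$ for each fixed $r\ge1$.

(c) For fixed $\alpha>0$ and any $\tau\ge(1+\alpha)\gamma$, $\ \Pr[L_t(x_i)>e^\tau]\le e^{-c\tau}$.

*Proof.* Condition on the records and the past, and put
$$\Lambda:=1-q+q\exp\big(\langle g_t(z),\xi_t\rangle/\sigma-\|g_t(z)\|^2/(2\sigma^2)\big).$$
Weighting by $\Lambda$ shifts $\sigma\xi_t$ by $g_t(z)$ with probability $q$. Hence
$$\mathbb E[\Lambda\mid S_{t,[i-1]}]=\ell_{t,i}(z;S_{t,[i-1]}).\tag{3}$$
Let $\Lambda_*$ have the law of $\Lambda$ when $\|g_t(z)\|=1$. A shorter shift is a projection of a unit shift, so in law $\Lambda$ is a conditional expectation of $\Lambda_*$. By Jensen's inequality, $\int\nu_{t,[i-1]}\,\varphi(\ell_{t,i})\le\mathbb E\varphi(\Lambda_*)$ for every convex $\varphi$.

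Binomial expansion gives $\operatorname{Var}\Lambda_*=\chi$, $\ \mathbb E\Lambda_*^3=1+\chi_3$, and $\mathbb E\Lambda_*^r\le1+Cq^2$ for integer $r$. This proves (a). Iterating over steps proves (b), with non-integer $r$ rounded up.

For $0\le\lambda\le1$ and $y>0$, Taylor's theorem and $y\ln^2y\le(y-1)^2$ give
$$y^{1+\lambda}\le y+\lambda y\ln y+\tfrac12\lambda^2(y-1)^2\max(1,y).$$
Thus $\mathbb E\Lambda_*^{1+\lambda}\le1+\lambda K(1+C\lambda)$. By Markov's inequality, the probability in (c) is at most
$$e^{-\lambda\tau}\,\mathbb E_0L_t(x_i)^{1+\lambda}\le\exp\big(-\lambda\tau+\lambda\gamma(1+C\lambda)\big).$$
Take $\lambda=\min\{1,\alpha/(2C)\}$. ∎

### A.2 Proof of Lemma 3.3

Condition on the records and the past, and drop $t$. Write $S_i=S_{[i]}$ and $\ell_i=\ell_i(z;\cdot)$.

**Step 1: A variance budget.** The $\sigma$-fields $\mathcal G_i$ generated by $(S_i,B_{i+1},\dots,B_n)$ decrease in $i$, and $\mathcal G_{i-1}$ is generated by $\mathcal G_i$ and $B_i$. By (3) and independence,
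$$\mathbb E[\Lambda\mid\mathcal G_{i-1}]=\ell_i\big(S_i-B_ig(x_i)\big).$$
Put $p_i:=\Pr[B_i=1\mid S_i]$ and $\Delta_i:=\ell_i(S_i)-\ell_i(S_i-g(x_i))$. The conditional variance of the last display given $\mathcal G_i$ is $p_i(1-p_i)\Delta_i^2$. Martingale increments are orthogonal, so
$$\sum_{i=1}^n\mathbb E\big[p_i(1-p_i)\Delta_i^2\big]\le\operatorname{Var}\Lambda\le\chi.\tag{4}$$

**Step 2: The overlap.** Since $\nu_{[i-1]}\,(\ell_i(x_i;\cdot)-1)=\nu_{[i]}-\nu_{[i-1]}$,
$$k_i(x_i,z)=\mathbb E[\ell_i(S_i)-\ell_i(S_{i-1})]=\mathbb E[B_i\Delta_i]=\mathbb E[p_i\Delta_i].$$

**Step 3: The posterior odds.** Write $\ell=\ell_i(x_i;\cdot)$. Bayes' rule gives $p_i/(1-p_i)=(\ell(S_i)-1+q)/(1-q)$. Therefore
$$\mathbb E\frac{p_i}{1-p_i}=\frac1{1-q}\int\nu_{[i-1]}\,\ell\,(\ell-1+q)=\frac{k_i(x_i,x_i)+q}{1-q}\le\beta.\tag{5}$$
By Cauchy–Schwarz, $k_i(x_i,z)^2\le\beta\,\mathbb E[p_i(1-p_i)\Delta_i^2]$. By (4), the sum over $i$ is at most $\beta\chi=n\chi^2/b_{\rm eff}$. ∎

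## Appendix B. Proof of Theorem 3.4

### B.1 Below the threshold

**Step 1: One update of the posterior mean.** Write $\pi=\pi_{t-1}$, $\ell_z=\ell_{t,i}(z;\cdot)$ and $\bar\ell=\sum_z\pi(z)\ell_z$, and note that $\bar\ell\ge1-q$. Given $\mathcal F_{t-1}$, the next residual has density $\nu_{t,[i-1]}\bar\ell$, and
$$m_t-m_{t-1}=\bar\ell^{-1}\sum_z\pi(z)\,(f(z)-m_{t-1})(\ell_z-1).$$
Consequently
$$\begin{aligned}\mathbb E\big[\|m_t-m_{t-1}\|^2\mid\mathcal F_{t-1}\big]&\le\frac1{1-q}\sum_{z,z'}\pi(z)\pi(z')\langle f(z)-m_{t-1},f(z')-m_{t-1}\rangle\,k_{t,i}(z,z')\\&\le2\Big(\sum_{z,z'}\pi(z)\pi(z')\,k_{t,i}(z,z')^2\Big)^{1/2}.\end{aligned}$$
The second line is Cauchy–Schwarz, using that the posterior variance of $\Psi$ is at most one.

**Step 2: From posterior to prior.** Put $\tau=(1-\eta/2)\ln b$ and $a=b^{-\eta/4}$, so that $\tau\ge(1+\eta/2)\gamma$. If $L_{t-1}(z')\le e^\tau$ and $\bar L_{t-1}\ge a$, then $\pi(z')\le e^\tau P(z')/a$. The two exceptions satisfy
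$$\mathbb E\,\pi\{z':L_{t-1}(z')>e^\tau\}=\Pr[L_{t-1}(x_i)>e^\tau]\le e^{-c\tau},$$
$$\Pr[\bar L_{t-1}<a]=\mathbb E_0\big[\bar L_{t-1}\mathbf 1\{\bar L_{t-1}<a\}\big]\le a.$$
The kernel $k_{t,i}$ is $\mathcal F_{t-1}$-measurable, and $\pi$ is the conditional law of $x_i$. Hence
$$\mathbb E\sum_{z,z'}\pi(z)\pi(z')k_{t,i}(z,z')^2\le\frac{e^\tau}a\sum_{z'}P(z')\,\mathbb E\,k_{t,i}(x_i,z')^2+\chi^2(a+e^{-c\tau}).\tag{6}$$

**Step 3: Averaging over targets.** Since $m_0=0$, we have $V_i=\sum_t\mathbb E\|m_t-m_{t-1}\|^2$. All $n$ adversaries watch the same run, so Lemma 3.3 applies to the average of (6) over $i$. With Jensen's inequality,
$$V\le2T\chi\Big(\frac{e^\tau}{a\,b_{\rm eff}}+a+e^{-c\tau}\Big)^{1/2}.$$
Here $T\chi\le C\ln b$ and $e^\tau/(a\,b_{\rm eff})\le Cb^{-\eta/4}$. This proves (i). ∎

### B.2 Above the threshold: the attack

Since $D_{\rm cb}$ is nonincreasing, we may shrink $\alpha$ until $(1-\alpha)(1+\eta)>1$. Put $N=e^{(1-\alpha)\gamma}$ and $\omega=\max\{1/N,\max_zP(z)\}$. Then $b\omega\to0$.

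**Step 1: The loss.** Take an optimal codebook of at most $N$ words, chosen in the unit ball, and partition $\mathcal X$ by nearest codeword. Split each cell greedily into pieces of mass at most $2\omega$, all but at most one of mass at least $\omega$. There are at most $N+1/\omega\le2N$ pieces.

Let $a(x)$ be the piece containing $x$. Use the loss $\theta\mapsto\theta_{a(x)}$, whose gradient is a standard basis vector.

**Step 2: The decoder.** Let $\mu_j$ be the density of $\mathcal N(0,\sigma^2)*\mathrm{Bin}(j,q)$, and let $n_a$ count the known records in piece $a$. Given $X$, the coordinates $(Y_{t,a})_{t\le T}$ are i.i.d., with density $\mu_{n_a+1}$ if $a=a(x_i)$ and $\mu_{n_a}$ otherwise. The attack returns the codeword of the piece maximising
$$s_a:=\sum_t\ln\frac{\mu_{n_a+1}(Y_{t,a})}{\mu_{n_a}(Y_{t,a})}.$$
For a wrong piece, $\mathbb E[e^{s_a}\mid X]=1$. So some wrong piece scores at least $(1-\alpha/2)\gamma$ with probability at most $2e^{-\alpha\gamma/2}$.

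**Step 3: A sparse crowd is harmless.** We claim that, uniformly in $q\le1/2$,
$$D_{\rm KL}(\mu_{j+1}\|\mu_j)\ge(1-o(1))K\quad\text{as }qj\to0.\tag{7}$$
Let $\psi_q(y):=q^{-2}\big[(1+qy)\ln(1+qy)-qy\big]$ and $\psi_0(y):=y^2/2$. This function is jointly continuous on $[0,1/2]\times[-1,\infty)$ and lies in $[0,y^2]$. Moreover
$$q^{-2}D_{\rm KL}(\mu_{j+1}\|\mu_j)=\int\mu_j(y)\,\psi_q\Big(\frac{\mu_j(y-1)}{\mu_j(y)}-1\Big)dy .$$
Along a sequence with $qj\to0$ and $q\to q_0$, we have $\mu_j\to\mu_0$ pointwise. By Fatou's lemma, the lower limit of the integral is at least its value at $(j,q)=(0,q_0)$. That value is positive, and equals $\lim K/q^2$ by dominated convergence. Compactness of $[0,1/2]$ gives (7).

**Step 4: The true piece.** Since $\mathbb E[q\,n_{a(x_i)}]\le2b\omega$, we have $q\,n_{a(x_i)}\le\sqrt{b\omega}$ with probability $1-o(1)$. Given such an $X$, the score $s_{a(x_i)}$ has mean at least $(1-o(1))\gamma$ by (7). Its variance is at most $T\chi\le C\gamma$, by $y\ln^2y\le(y-1)^2$ and Lemma A.1(a).

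By Chebyshev's inequality the score exceeds $(1-\alpha/2)\gamma$ with probability $1-o(1)$. The attack therefore returns the nearest codeword with probability $1-o(1)$, and otherwise has squared error at most $4$. ∎

### B.3 Above the threshold: the converse

Take $i=n$, so that no indicators are revealed, and assume without loss that $\|\hat z\|\le1$. Put $\tau=(1+\alpha/2)\gamma$ and $N=\lfloor e^{(1+\alpha)\gamma}\rfloor$. Given $X^{-n}$, apply the attack to $N$ independent runs in which the target is never sampled. The outputs form a codebook independent of $x_n$, so its expected error is at least $D_{\rm cb}(N)$.

Fix $X$ and $s\in[0,4]$. Let $w$ be the probability that one such output lies within squared distance $s$ of $\Psi(x_n)$. By Lemma A.1(c), the real attack does so with probability at most $\min\{1,e^\tau w\}+e^{-c\tau}$. Some codeword does so with probability
$$1-(1-w)^N\ge\big(1-e^{-Ne^{-\tau}}\big)\min\{1,e^\tau w\},$$
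because the left side is concave and increasing in $w$. Integrating over $s$ gives
$$\mathbb E\|\Psi(x_n)-\hat z\|^2\ge D_{\rm cb}(N)-4e^{-c\tau}-4e^{-Ne^{-\tau}}=D_{\rm cb}(N)-o(1).\qquad∎$$

## Appendix C. Proof of Theorem 4.1

### C.1 Proof of (1)

We may assume $b\ge1$. For a vector-valued function $h$ on $\mathcal X$, define
$$G_i(h):=\mathbb E_0\Big\|\sum_zP(z)h(z)\,(L_T(z)-1)\Big\|^2 .$$
Let $\operatorname{avg}_i$ denote the average over $n/2<i\le n$. Steps 1–4 show that
$$\operatorname{avg}_iG_i(h)\le Cb^{-1+\eta}\,\mathbb E\|h\|^2.\tag{8}$$

**Step 1: A run containing both candidates.** Run the same gradient rule with an additional i.i.d. record $x_0$. In Steps 1–4, $\mathbb E$ refers to this run and $X$ includes $x_0$. Let $J=[i-1]$ and $H=J\cup\{0,i\}$, and define
$$1+\delta_t:=\frac{\nu_{t,J\cup\{0\}}\,\nu_{t,J\cup\{i\}}}{\nu_{t,J}\,\nu_{t,H}}(S_{t,H}),\qquad \Pi_t:=\prod_{s\le t}(1+\delta_s).$$
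In both this run and the run defining $\mathbb E_0$, the trajectory is the same function of the residuals and the revealed indicators. The residuals have successive densities $\nu_{t,H}$ here and $\nu_{t,J}$ there. Expanding the square in $G_i$ and changing measure gives
$$G_i(h)=\mathbb E\big[\langle h(x_0),h(x_i)\rangle(\Pi_T-1)\big].\tag{9}$$

**Step 2: The interaction is a covariance.** Fix $t$ and let $o=q/(1-q)\le2q$. For $A\subseteq\{0,i\}$ put
$$R_A:=\frac{\nu_{t,J}\big(S_{t,H}-\sum_{j\in A}g_t(x_j)\big)}{\nu_{t,J}(S_{t,H})},\qquad Z:=\sum_Ao^{|A|}R_A,\qquad d_t:=o^2(R_0R_i-R_{0i}).$$
Condition on $X$, the past and $S_{t,H}$. The sampled subset of $\{0,i\}$ is then $A$ with probability $o^{|A|}R_A/Z$. For $j,l\in H$, write $p_j$ for the conditional mean of $B_{tj}$ and $\operatorname{Cov}_{jl}$ for the conditional covariances. Direct calculation gives
$$\delta_t=\frac{d_t}Z,\qquad \operatorname{Cov}_{0i}=-\frac{d_t}{Z^2},\qquad w_t:=\frac{\delta_t}{1+\delta_t}=\frac{d_t}{(1+oR_0)(1+oR_i)}=\frac{-\operatorname{Cov}_{0i}}{(1-p_0)(1-p_i)} .$$
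Since $R_\emptyset=1$, we have $|\delta_t|,|w_t|\le|d_t|$. Telescoping twice and using $\delta_t=w_t+w_t\delta_t$,
$$\Pi_T-1=\sum_tw_t+U_i,\qquad U_i:=\sum_tw_t\delta_t+\sum_{s<t}\delta_s\delta_t\Pi_{s-1}.\tag{10}$$

**Step 3: The first-order term.** The matrix with entries $\operatorname{Cov}_{jl}/((1-p_j)(1-p_l))$ is positive semidefinite, with diagonal $p_j/(1-p_j)$. Therefore
$$\sum_{j\ne l\in H}\langle h(x_j),h(x_l)\rangle\frac{-\operatorname{Cov}_{jl}}{(1-p_j)(1-p_l)}\le\sum_{j\in H}\|h(x_j)\|^2\frac{p_j}{1-p_j}.$$
The $i+1$ records in $H$ are exchangeable, and (5) applies to each of them after reordering. Taking expectations gives $\mathbb E[\langle h(x_0),h(x_i)\rangle w_t]\le\beta\,\mathbb E\|h\|^2/i$. For $i>n/2$, the sum over $t$ is at most
$$\frac{2T\beta}n\,\mathbb E\|h\|^2\le\frac Cb\,\mathbb E\|h\|^2,$$
where we used $Tq^2\le C\Gamma$.

**Step 4: The remainder.** In this step, expectations and norms are conditional on $X$ until stated otherwise. Let $W:=\max_AR_A\ge1$.

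*Moments.* Under $\nu_{t,J}$, each $R_A$ is a conditional expectation of the likelihood ratio of a Gaussian shift of length at most $2$, as in (3). Also $\nu_{t,H}/\nu_{t,J}\le W$. So, given the past, $\mathbb EW^r\le4e^{2r(r+1)/\sigma^2}$ for every $r\ge0$.

Since $|d_t|\le4q^2W^2$, the conditional mean of $(1+\delta_t)^r$ is at most $1+Cq^2$ for each fixed $r$. Hence $\|\Pi_s\|_{2/\eta}\le C$ for all $s\le T$.

*Pinning.* Put $v_{t,i}:=\operatorname{Cov}_{0i}^2/(p_i(1-p_i))$. This is the conditional variance of $\mathbb E[B_{t0}\mid S_{t,H},B_{ti}]$ given $S_{t,H}$, all given the past. Repeating Step 1 of Appendix A.2 with $B_{t0}$ in place of $\Lambda$ gives, given the past,
$$\sum_{i=1}^n\mathbb Ev_{t,i}\le\operatorname{Var}\big(\mathbb E[B_{t0}\mid S_{t,\{0\}}]\big)\le\chi.\tag{11}$$
For the last inequality, let $\ell=\nu_{t,\{0\}}/\nu_{t,\emptyset}\ge1-q$. The posterior mean of $B_{t0}$ is $q+(1-q)(\ell-1)/\ell$. Its variance is $(1-q)^2\int\nu_{t,\emptyset}(\ell-1)^2/\ell\le\chi$.

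*Interpolation.* Since $Z\le4W$ and $p_i\le4qW$, we have $|d_t|=Z^2|\operatorname{Cov}_{0i}|\le32W^3\sqrt{q\,v_{t,i}}$. Combining this with $|d_t|\le4q^2W^2$,
$$|d_t|\le32\,W^3q^2\,(v_{t,i}/q^3)^{(1-\eta)/2}.$$
Let $r=4/(2-\eta)$, so that $1/r=(1-\eta)/2+\eta/4$. Hölder's inequality gives
$$\|d_t\|_r\le Cq^2(\mathbb Ev_{t,i}/q^3)^{(1-\eta)/2}.$$
Applying it again with exponents $(r,r,2/\eta)$,
$$\mathbb E|U_i|\le C\Big(\sum_t\|d_t\|_r\Big)^2\le CTq^4\sum_t(\mathbb Ev_{t,i}/q^3)^{1-\eta}.$$
By (11), $\operatorname{avg}_i\mathbb Ev_{t,i}/q^3\le2\kappa/b$. Jensen's inequality then gives $\operatorname{avg}_i\mathbb E|U_i|\le Cb^{-1+\eta}$ for every $X$.

Now average over $X$. The variable $U_i$ is symmetric in records $0$ and $i$, so
$$\mathbb E\big|\langle h(x_0),h(x_i)\rangle U_i\big|\le\mathbb E\big[\|h(x_0)\|^2|U_i|\big].$$
Together with (9), (10) and Step 3, this proves (8).

**Step 5: Normalising the posterior.** Return to the original run. With $M:=\sum_zP(z)f(z)L_T(z)$, we have $V_i=\mathbb E_0[\|M\|^2/\bar L_T]$ and $\mathbb E_0\|M\|^2=G_i(f)$. Cauchy–Schwarz gives $\|M\|^2/\bar L_T\le\sum_zP(z)\|f(z)\|^2L_T(z)$. Hence
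$$V_i\le2G_i(f)+\sum_zP(z)\|f(z)\|^2\,\mathbb E_0\big[L_T(z)\mathbf 1\{\bar L_T<\tfrac12\}\big].$$
By Chebyshev's inequality, $\Pr_0[\bar L_T<1/2]\le4G_i(1)$. By Hölder's inequality and Lemma A.1(b), the last expectation is at most $CG_i(1)^{1-\eta}$.

Averaging over $i$ and using (8) gives $V\le Cb^{-1+2\eta}\operatorname{tr}\Sigma_\Psi$. Replace $\eta$ by $\eta/2$. ∎

### C.2 Proof of (2)

Use the scalar loss $\theta\,u(x)$. The adversary computes
$$F:=\sum_tY_t-qT\sum_{j\ne i}u(x_j)=qT\,u(x_i)+\sum_{t,j}(B_{tj}-q)u(x_j)+\sigma\sum_t\xi_t .$$
Given $X$, the last two terms have mean zero and total variance at most $T(b+\sigma^2)$. So $\mathbb E[fF]=qT\,\mathbb E[u\Psi]$ and $\mathbb EF^2\le q^2T^2+T(b+\sigma^2)$. The best linear estimate explains variance $\|\mathbb E[fF]\|^2/\mathbb EF^2$, which gives (2). ∎

If the other indicators are revealed, the terms with $j\ne i$ can be subtracted, and $b$ becomes $q$ in (2). Under reshuffling over whole epochs, the middle sum vanishes and $b$ becomes $0$. This proves Remark 4.2.

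## Appendix D. Remaining proofs

**Proof of Proposition 5.1.** Under $\mathbb E_0$, the process $\sum_zP(z)h(z)(L_t(z)-1)$ is a martingale. Therefore
$$G_i(h)=\sum_t\mathbb E_0\sum_{z,z'}P(z)P(z')L_{t-1}(z)L_{t-1}(z')\,\langle h(z),h(z')\rangle\,k_{t,i}(z,z').$$
Apply Cauchy–Schwarz with weights $P(z)P(z')L_{t-1}(z)$. The $t$-th term is at most
$$\Big(\sum_{z'}P(z')\|h(z')\|^2\,\mathbb E\,k_{t,i}(x_i,z')^2\Big)^{1/2}\Big(\sum_{z,z'}P(z)P(z')\|h(z)\|^2\,\mathbb E_0\big[L_{t-1}(z)L_{t-1}(z')^2\big]\Big)^{1/2}.$$
The last expectation is at most $(1+\chi_3)^{t-1}$, by Hölder's inequality and Lemma A.1(b). Averaging over all $i$ with Lemma 3.3 gives $n^{-1}\sum_iG_i(h)\le\zeta\,\mathbb E\|h\|^2$.

With $M$ as in Step 5 above, $V_i=\mathbb E_0\langle M,m_T\rangle$ and $m_T=M+(1-\bar L_T)m_T$. Hence
$$V_i\le G_i(f)+\max_z\|f(z)\|\sqrt{G_i(f)\,G_i(1)} .$$
Averaging over $i$ gives $V\le(1+r_\Psi)\,\zeta\operatorname{tr}\Sigma_\Psi$. ∎

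**Proof of Remark 3.5.** Let $P$ be uniform on $N$ points, use the loss $\theta_x$, and take $i=n$. The mutual information equals $\mathbb E\ln L_T(x_n)-\mathbb E\ln\bar L_T$.

Given $X$, the first term is a KL divergence, and it equals $\gamma$ unless another record coincides with $x_n$. It is therefore at least $(1-n/N)\gamma$. Under $\mathbb E_0$ and given $X^{-n}$, the $L_T(z)$ are independent with mean one. Thus $\mathbb E\ln\bar L_T\le\mathbb E_0\bar L_T^2-1\le e^{T\chi}/N$. Let $N\to\infty$. ∎

**Proof of Remark 3.6.** Repeat Appendix B.1 with the prior $P(\cdot\mid\phi(x_i))$, summing the increments from $m_0=\mathbb E[f\mid\phi]$. This prior is dominated by the fixed measure $\sum_vP(\cdot\mid\phi=v)$, whose mass is at most $A$. Lemma 3.3 holds for each $z'$ separately, so the average of the first term in (6) is at most $Ae^\tau\chi^2/(a\,b_{\rm eff})$. Choose $\tau$ and $a$ with $b/A$ in place of $b$. ∎
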